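# Self-Tuned Bayesian MIDAS Regressions: Contraction, Collapse, and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spike-and-slab regressions in which each of $G$ groups of predictors has its own penalty and all penalties are tuned by marginal likelihood on $T$ observations, as in the Bayesian MIDAS approach of Mogliani and Simoni (2021). We show that the validity of this procedure is decided by the $\mathrm{Beta}(c,1)$ prior on the probability of the spike. There is a threshold at $c=\kappa G\log T$, where $\kappa$ is an explicit constant of the slab. Above it, the tuned posterior satisfies an oracle inequality for every design matrix, and it contracts at the minimax rate for Gaussian designs. Below it, the posterior can interpolate the noise and estimate the error variance as zero. The threshold is exact when $\log G/\log T\to\infty$, and we locate it within an explicit constant factor for Gaussian designs with $G=T^A$, $A>1$. In particular, the usual choice $c\sim G$ is inconsistent when predictors far outnumber observations. The results hold for every slab that is a scale mixture of Normals.

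*Keywords:* Bayesian MIDAS regressions, Empirical Bayes, Multiplicity, Posterior contraction, Phase transition

*JEL:* C11, C22, C53, C55

## 1. Introduction

Mixed-data sampling (MIDAS) regressions forecast a low-frequency variable from lag polynomials of high-frequency predictors. With many predictors, it is natural to shrink and select each polynomial as a group. Mogliani and Simoni (2021; MS hereafter) do so with a spike-and-slab Adaptive Group Lasso prior. Each predictor has its own penalty, and the penalties are estimated by maximum marginal likelihood. Their contraction theory, however, treats the penalties as deterministic. The procedure they propose estimates $G$ hyper-parameters from $T$ observations, possibly with $G$ much larger than $T$, and it is not clear that the Bayesian correction for multiplicity (Scott and Berger, 2010) survives this step.

For slabs that are not tuned, optimal contraction is well understood (Castillo et al., 2015; Ning et al., 2020; Mogliani and Simoni, 2024), including for arbitrary designs (Gao et al., 2020). General results for Empirical Bayes posteriors are due to Rousseau and Szabó (2017), Donnet et al. (2018), and Zhang and Gao (2020). Their applications tune a model index or a few hyper-parameters shared by all coefficients. One scale per coefficient is the setting of sparse Bayesian learning (Tipping, 2001), which has no spike. For orthogonal designs, Yee and Atchadé (2017) show that this method retains a fixed fraction of the irrelevant predictors, and Yoshida and Watanabe (2025) characterize the tuned Group Lasso penalty for certain group sizes. We are not aware of a contraction or inconsistency result for the procedure of MS.

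In this paper we determine when that procedure works. Let the probability of the spike have a $\mathrm{Beta}(c,1)$ prior, and let $\kappa$ be the maximum of the density of $\log\|\beta\|^2$ when $\beta$ is drawn from the slab. We obtain three results.

First, if $c\ge(1+\delta)\kappa G\log T$, the tuned posterior satisfies an oracle inequality with no condition on the design and no restriction on the range of the penalties. The error variance is unknown, and the lag polynomials may be misspecified. Second, for Gaussian designs the same condition gives the minimax rate. Third, the condition is sharp. For smaller $c$, the marginal likelihood is exponentially larger at penalties that fit the noise, and the posterior of the error variance collapses to zero. For the two-parameter polynomials used by MS and Gaussian designs with $G\ge T^2$, the transition lies between $0.259\,G\log T$ and $0.271\,G\log T$. The value $c\sim G$ implemented by MS lies on the inconsistent side.

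The positive results rest on a bound for the integral of the maximized marginal likelihood (Shtarkov, 1987) that is uniform over designs. We apply it support by support, in the spirit of the prior decomposition of Zhang and Gao (2020). The negative result borrows two ideas from sparse regression codes: the second moment method and exponentially decaying coefficients (Venkataramanan et al., 2014a,b). Here the distortion vanishes, and the calculation must be accurate to $o(1)$ per selected predictor. We complete it by a concentration argument, following a device of Frieze (1990).

Sections 2 and 3 present the model, the prior, and the tuning rule. Section 4 states the theoretical results, and Section 5 concludes. All proofs are in the Appendix.

## 2. MIDAS regressions

Let $x_{j,t}$ collect the high-frequency lags of predictor $j$ that are available for forecasting $y_t$. Let $Q$ be a weighting matrix with $g$ rows, such as an Almon polynomial matrix. Denote by $Z_j$ the $T\times g$ matrix with rows $(Qx_{j,t})'$. We write $Z=(Z_1,\dots,Z_G)$ and partition $\theta=(\theta_1',\dots,\theta_G')'$ accordingly. For $S\subseteq\{1,\dots,G\}$, the matrix $Z_S$ collects the groups in $S$.

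The working model is $y\sim\mathcal N(Z\theta,\sigma^2I_T)$, and the data are generated by
$$y=\mu_0+\sigma_0\xi,\qquad \xi\sim\mathcal N(0,I_T).\tag{1}$$
As in MS, the regressors are fixed or independent of $\xi$. The mean $\mu_0$ need not belong to the range of $Z$.

## 3. Bayesian MIDAS penalized regressions

### 3.1. Adaptive spike-and-slab prior

Let $H$ be a probability distribution on $(0,\infty)$, and let $c\ge1$ and $a_1,b_1>0$. Given penalties $\lambda\in(0,\infty)^G$, the prior $\Pi_\lambda$ is
$$
\begin{aligned}
\theta_j\mid\tau_j^2,\sigma^2,\pi_0&\sim(1-\pi_0)\,\mathcal N(0,\sigma^2\tau_j^2I_g)+\pi_0\,\delta_0,\\
\lambda_j^2\tau_j^2&\sim H,\\
\sigma^2&\sim\text{Inv-Gamma}(a_1,b_1),\\
\pi_0&\sim\mathrm{Beta}(c,1),
\end{aligned}
$$
independently over $j$. The BMIDAS-AGL-SS model of MS corresponds to $H=\chi^2_{g+1}$, which gives a Multi-Laplace slab. Gaussian, Student, and horseshoe slabs are also covered.

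Let $S$ be the set of nonzero groups. Integrating out $\pi_0$, a given set with $|S|=k$ has prior probability
$$\pi(S)=\frac{c\,k!}{\prod_{i=0}^k(c+G-i)},\qquad\text{so that}\qquad\frac{c\,k!}{(c+G)^{k+1}}\le\pi(S)\le\frac{k!}{c^k}.\tag{2}$$

The slab enters our results through one constant. For $\beta\mid t\sim\mathcal N(0,tI_g)$ and $t\sim H$, define
$$\kappa:=\text{maximum of the density of }\log\|\beta\|^2,\qquad \chi:=\kappa\,\Gamma(g/2)(2e/g)^{g/2}.$$
We always have $0<\chi\le1$, with $\chi=1$ for the Gaussian slab. For the Multi-Laplace slab, $\|\beta\|$ is $\mathrm{Gamma}(g,1)$, and hence
$$\kappa=\frac{g^ge^{-g}}{2\Gamma(g)}\le\sqrt{\frac g{8\pi}},\qquad\chi\ge\frac12 .$$

### 3.2. Tuning the penalty hyper-parameters

Let $m_\lambda(y)$ be the marginal density of $y$ under $\Pi_\lambda$. Its supremum over $\lambda$ is finite but need not be attained. We therefore let $\widehat\lambda$ be any measurable choice such that
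$$m_{\widehat\lambda}(y)\ge\tfrac12\sup_\lambda m_\lambda(y),\tag{3}$$
and we call $\Pi_{\widehat\lambda}(\cdot\mid y)$ the tuned posterior. This is the target of the stochastic approximation algorithm of MS, who set $c=(1+1/G)G^{1+1/G}\sim G$.

## 4. Theoretical properties

Section 4.1 gives finite-sample guarantees for arbitrary designs. Section 4.2 shows that the condition they place on $c$ is sharp.

### 4.1. Arbitrary designs

#### 4.1.1. In-sample properties

Define
$$W:=G\left\{2+\kappa\left(6+\log_+\frac{2T\sigma_0^2}{b_1}\right)\right\}.$$
For a fixed slab and fixed $b_1/\sigma_0^2$, we have $W\sim\kappa G\log T$. The cost of approximating $\mu_0$ by a sparse vector $\theta$ is
$$\mathcal K(\theta):=\frac{\|\mu_0-Z\theta\|^2}{\sigma_0^2}+\sum_{j:\,\theta_j\neq0}\left\{\log\frac c\chi+g\log\left(e+\frac{\|Z_j\|_{op}^2\|\theta_j\|^2}{\sigma_0^2}\right)\right\}+\log T .$$

**Theorem 4.1.** *Let $Z$ and $\mu_0$ be arbitrary, and suppose $c\ge(1+\delta)W$ for some $\delta>0$. Let $\mathcal K\ge\mathcal K(\theta^*)$ for some nonrandom $\theta^*$, and set*
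$$\epsilon^2:=\frac{\mathcal K}{T}\left(1+\frac{g+\log G}{\log(c/W)}\right).$$
*There is a constant $M$, depending only on $\delta$, $a_1$ and $b_1/\sigma_0^2$, such that the following holds if $\epsilon\le1/M$. With probability at least $1-M/T$, simultaneously for all $\lambda$ with $m_\lambda(y)\ge e^{-\mathcal K}\sup_{\lambda'}m_{\lambda'}(y)$,*
$$\Pi_\lambda\left(|S|\le\frac{M\mathcal K}{\log(c/W)},\ \ \frac{\|Z\theta-\mu_0\|^2}{T}\le M\sigma_0^2\epsilon^2,\ \ \Big|\frac{\sigma^2}{\sigma_0^2}-1\Big|\le M\epsilon\ \middle|\ y\right)\ge1-2e^{-\mathcal K}.$$

The proof is in Appendix A.2.1. To compare with MS, take the Multi-Laplace slab and $\mu_0=Z\theta_0$ with $s_0$ nonzero groups. Impose their conditions $g\log T\lesssim\log G$, $\|\theta_0\|_\infty^2\lesssim\log G$ and $\|Z_j\|_{op}^2\le T\log T$. For $c=G^{1+u}$ with any fixed $u>0$, we obtain
$$\epsilon^2\asymp\frac{s_0\log G+\log T}{T}.$$
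This is the rate that MS derive for deterministic penalties, so estimating all $G$ penalties costs nothing in rate. For $c$ just above $W$, the bound loses at most one further factor $\log G$.

The proof uses only that $m_\lambda(y)$ is at least $e^{-C\mathcal K}$ times the true density of $y$. It therefore also covers any algorithm that starts from penalties with this property and does not decrease the marginal likelihood, such as exact EM stopped at any iteration.

#### 4.1.2. Out-of-sample properties

Let $z$ be a new vector of regressors, and let $\mathbf E_z$ denote expectation over $z$ given the sample. Write $\widehat P_{\lambda,z}:=\int\mathcal N(z'\theta,\sigma^2)\,d\Pi_\lambda(\theta,\sigma^2\mid y)$ for the posterior predictive distribution.

**Corollary 4.1.** *In the setting of Theorem 4.1, let $\mu_0=Z\theta_0$, where $\theta_0$ has $s_0$ nonzero groups. Suppose that, for some $\phi\in(0,1]$, we have $\phi\,\mathbf E_z(z'v)^2\le\|Zv\|^2/T$ for every $v$ with at most $s_0+M\mathcal K/\log(c/W)$ nonzero groups. Then, on the same event and for the same $\lambda$,*
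$$\mathbf E_z\big\|\widehat P_{\lambda,z}-\mathcal N(z'\theta_0,\sigma_0^2)\big\|_{TV}\le M'\epsilon/\sqrt\phi,$$
*where $M'$ depends only on $M$.*

### 4.2. Optimality of the threshold

We now let $T\to\infty$, with $g$, $H$, $a_1$, $b_1$ and $\sigma_0$ fixed. The expectation $\mathbf E_0$ is taken over both $Z$ and $\xi$.

**Assumption 4.1.** The matrices $Z_1,\dots,Z_G$ are independent of each other and of $\xi$. Their rows are i.i.d. $\mathcal N(0,\Omega)$ for a fixed positive definite matrix $\Omega$. Moreover, $G/T\to\infty$ and $\log G=O(\log T)$.

**Assumption 4.2.** The mean is $\mu_0=Z\theta_0$, where $\theta_0$ is nonrandom and has at most $s_0$ nonzero groups. Moreover, $1\le s_0=o(T/\log^2T)$ and $\log(1+\|\theta_0\|)=O(\log T)$.

The distribution in Assumption 4.1 arises, with $\Omega=QQ'$, when the high-frequency predictors are independent Gaussian white noises and the lags span one low-frequency period. The model is then correctly specified and the predictors are uncorrelated across groups, so a failure cannot be blamed on misspecification or collinearity.

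**Theorem 4.2.** *Suppose Assumptions 4.1–4.2 hold, $c\ge(1+\delta)\kappa G\log T$ for some $\delta>0$, and $\log c=O(\log T)$. Then, for a sufficiently large $M$,*
$$\mathbf E_0\,\Pi_{\widehat\lambda}\left(|S|\le3s_0,\ \ \frac{\|Z(\theta-\theta_0)\|^2}{T}+\|\theta-\theta_0\|^2\le M\frac{s_0\log G}{T}\ \middle|\ y\right)\to1 .$$

The proof is in Appendix A.2.2. When $\log(G/s_0)\asymp\log G$, this is the minimax rate for group sparse regression (Lounici et al., 2011). It is attained immediately above the threshold.

To describe what happens below the threshold, define
$$L:=\min\{\log T,\log(G/T)\},\qquad a_T:=\frac{\log(G/T)}{L}\ge1,\qquad\rho:=\exp\left(-\frac{g^2}{96\,a_T^2}\right).$$

**Theorem 4.3.** *Suppose Assumptions 4.1–4.2 hold and $1\le c\le(1-\delta)\rho\,\kappa GL$ for some $\delta\in(0,1)$. Then, for every $x>0$,*
$$\mathbf E_0\,\Pi_{\widehat\lambda}\left(\sigma^2\le x,\ \ \Big|\frac{\|Z(\theta-\theta_0)\|^2}{T}-\sigma_0^2\Big|\le x\ \middle|\ y\right)\to1.\tag{4}$$

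The proof is in Appendix A.2.3. The theorem says that the whole noise vector is absorbed into the fitted values, whatever the sparse $\theta_0$. Since $L\to\infty$, it applies to every $c=O(G)$, including the uniform prior and the value implemented by MS.

When $G\ge T^2$ we have $L=\log T$, and Theorems 4.2 and 4.3 differ only by the factor $\rho$. The restricted Almon polynomials of MS have $g=2$, for which $\kappa=2e^{-2}$ and $\rho\ge e^{-1/24}>0.959$. The gap closes as $\log G/\log T$ grows.

**Corollary 4.2.** *Suppose $\log G/\log T\to\infty$, $\log^2G=o(T)$ and $\log c=O(\log G)$. Let $\delta\in(0,1)$ and $\mu_0=Z\theta_0$.*

*(i) If $c\ge(1+\delta)\kappa G\log T$, the tuned posterior of $\big(\|Z(\theta-\theta_0)\|^2/T,\ \sigma^2\big)$ concentrates at $(0,\sigma_0^2)$. This holds for every design and every $\theta_0$ with $s_0\log^2G=o(T)$ and $\max_j\|Z_j\|_{op}\|\theta_{0,j}\|\le G^{O(1)}$.*

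*(ii) If $c\le(1-\delta)\kappa G\log T$, there is a sequence of designs for which (4) holds at $\theta_0=0$.*

The intuition for the threshold is as follows. Maximizing the slab density over its scale gives an improper density with mass $\kappa$ per unit of $\log\|\beta\|^2$. The inverse-Gamma prior lets $\sigma^2$ fall to about $1/T$, so the data can distinguish scales over about $\log T$ such units. Each predictor then counts as $\kappa\log T$ candidates, and $c$ must pay for all of them.

The collapse is caused by the tuning. For $c\ge G+1$, formula (2) gives $\Pi(|S|=k)\le2^{-k}$. With deterministic penalties that satisfy the lower bound on $m_\lambda(y)$ mentioned in Section 4.1.1, the proof of Theorem 4.1 then yields consistency. The phenomenon also differs from the underestimation of $\sigma^2$ described by Moran et al. (2019), which concerns conjugate priors without a point mass at zero.

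## 5. Concluding remarks

A spike-and-slab regression can tune more penalties than it has observations and still contract at the optimal rate. For this, the prior must correct for $\kappa G\log T$ candidates rather than $G$. The correction changes one hyper-parameter and leaves the form of the Gibbs sampler unchanged. In particular, $c=G^{1+u}$ restores the rate of MS for every design satisfying their norm condition.

The results have three limits. First, Theorem 4.3 is asymptotic and concerns near-maximizers of the marginal likelihood. A local algorithm may stop elsewhere, so the theorem does not contradict the finite-sample evidence in MS. Second, for $G$ polynomial in $T$, we do not determine the behaviour between $\rho\kappa GL$ and $\kappa G\log T$. Third, the errors are Gaussian and the regressors strictly exogenous, as in the theory of MS.

## Appendix

Dividing $y$, $\mu_0$, $\theta$ and $\sigma$ by $\sigma_0$, we assume $\sigma_0=1$ and replace $b_1$ by $b:=b_1/\sigma_0^2$. We write $\varphi_\Sigma$ for the $\mathcal N(0,\Sigma)$ density, and $\varphi_t$ when $\Sigma=tI$. The constant $C$ may change from line to line. Define
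$$\Lambda:=\frac{\varphi_{\sigma^2}(y-Z\theta)}{\varphi_1(\xi)},\qquad N_\lambda(A):=\int_A\Lambda\,d\Pi_\lambda,\qquad N_\lambda:=\frac{m_\lambda(y)}{\varphi_1(\xi)},\qquad\bar N:=\sup_\lambda N_\lambda .$$
Then $\Pi_\lambda(A\mid y)=N_\lambda(A)/N_\lambda$.

We use three standard facts.

- **(F1)** $\mathbf P(|\chi_n^2-n|>2\sqrt{nx}+2x)\le2e^{-x}$ (Laurent and Massart, 2000).
- **(F2)** For $q\le T$, the singular values of a $T\times q$ standard Gaussian matrix lie within $\sqrt q+x$ of $\sqrt T$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F3)** For a standard Gaussian vector $X$ and a Borel set $A$, we have $\mathbf P(X\in A)\,\mathbf P(\mathrm{dist}(X,A)>r)\le e^{-r^2/4}$ (Ledoux, 2001).

### A.1. Marginal prior and marginal likelihood

For scalar $\lambda>0$, let $f_\lambda(\beta):=\lambda^gf(\lambda\beta)$, where $f:=\int\varphi_t\,H(dt)$. Given $S$, the vectors $\beta_j:=\theta_j/\sigma$, $j\in S$, are independent of each other and of $\sigma$, with densities $f_{\lambda_j}$.

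**Lemma A.1.** *(i) For $\beta\ne0$,*
$$\bar f(\beta):=\sup_{\lambda>0}f_\lambda(\beta)=\kappa\int_0^\infty\varphi_t(\beta)\frac{dt}t=\chi\left(\frac{2\pi e\|\beta\|^2}{g}\right)^{-g/2}.$$
*The image of $\bar f(\beta)\,d\beta$ under $\beta\mapsto\log\|\beta\|^2$ is $\kappa$ times Lebesgue measure.*

*(ii) For every $t>0$ there is $\lambda>0$ such that $f_\lambda\ge\chi\varphi_t$.*

*Proof.* Write $f(\beta)=e^{\psi(\|\beta\|^2)}$. The density of $\log\|\beta\|^2$ at $\log x$ is $(\pi x)^{g/2}e^{\psi(x)}/\Gamma(g/2)$. Hence $\bar f(\beta)=\kappa\Gamma(g/2)(\pi\|\beta\|^2)^{-g/2}$, and (i) follows by direct integration.

That density is the convolution of the density of $\log\chi_g^2$ with a probability measure. It is thus continuous and vanishes at infinity, so it attains its maximum at some $\log x_*$. At this point $\psi'(x_*)=-g/(2x_*)$. The function $\psi$ is convex, being the logarithm of a Laplace transform (cf. Palmer et al., 2006). Therefore
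$$f(\beta)\ge e^{\psi(x_*)+g/2-g\|\beta\|^2/(2x_*)}=\chi\,\varphi_{x_*/g}(\beta).$$
Rescaling gives (ii). ∎

**Lemma A.2.** *Let $\theta$ be supported on $S$, let $t_j>0$ for $j\in S$, and let $\sigma\le1$. Put $\Sigma_t:=I+\sum_{j\in S}t_jZ_jZ_j'$. Then, with $C$ depending only on $a_1$ and $b$,*
$$
\begin{aligned}
\log\bar N\ge{}&\log\pi(S)+|S|\log\chi-\frac T2\log\sigma^2-\frac12\log\det\Sigma_t+\frac{\|\xi\|^2}2\\
&-\frac1{2\sigma^2}\Big(\|y-Z\theta\|^2+\sum_{j\in S}\frac{\|\theta_j\|^2}{t_j}\Big)-\frac b{\sigma^2}-\log(CT).
\end{aligned}
$$

*Proof.* By Lemma A.1(ii), there is $\lambda$ for which the set $S$ contributes at least $\pi(S)\chi^{|S|}\int\varphi_{v\Sigma_t}(y)\,\Pi(dv)$ to $m_\lambda(y)$. Here $\Pi(dv)$ is the prior of the variance. For $v\in[\sigma^2,(1+1/T)\sigma^2]$ we have $\varphi_{v\Sigma_t}\ge e^{-1/2}\varphi_{\sigma^2\Sigma_t}$, and this interval has prior mass at least $e^{-b/\sigma^2}/(CT)$. Finally, $y'\Sigma_t^{-1}y$ is the minimum over $\theta$ of the expression in parentheses. ∎

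The next lemma bounds the gain from tuning, uniformly over designs.

**Lemma A.3.** *For $\eta\in(0,1]$, let $w(\eta):=2+\kappa\{6+\log(1/\eta)\}$, and let $\mathcal E:=\{\|\xi\|^2\le2T\}$. For every $Z$, $\mu_0$, $k$ and every Borel set $B$,*
$$\mathbf E\Big[1_{\mathcal E}\sup_\lambda N_\lambda(|S|=k,\ \sigma^2\in B)\Big]\le\left(\frac{G\,w(\eta)}c\right)^k\int_Be^{\eta T/v}\,\Pi(dv).$$

*Proof. Step 1: one group.* Let $\Sigma\succeq I$, $A:=Z_j'\Sigma^{-1}Z_j$, and $0<t_0\le1/\operatorname{tr}A$. We first show that, for all $x\in\mathbb R^T$ and $\lambda>0$,
$$\int_{\|\beta\|^2\le gt_0/2}\varphi_\Sigma(x-Z_j\beta)f_\lambda(\beta)\,d\beta\le e^{1/2}\varphi_{\Sigma+t_0Z_jZ_j'}(x).\tag{A1}$$
With $v:=Z_j'\Sigma^{-1}x$, we have $\varphi_\Sigma(x-Z_j\beta)\le\varphi_\Sigma(x)e^{v'\beta}$. The average of $e^{v'\beta}$ over the sphere of radius $r$ is at most $e^{r^2\|v\|^2/(2g)}$. So the left side of (A1) is at most $\varphi_\Sigma(x)e^{t_0\|v\|^2/4}$. On the other hand, since $A\preceq I/t_0$,
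$$\frac{\varphi_{\Sigma+t_0Z_jZ_j'}(x)}{\varphi_\Sigma(x)}=\frac{\exp\{\frac12v'(A+I/t_0)^{-1}v\}}{\det(I+t_0A)^{1/2}}\ge e^{-1/2}e^{t_0\|v\|^2/4}.$$
This proves (A1).

If $\|\beta\|^2>gt_0/2$ and $t=e^{-u}t_0/4$ with $u\ge0$, then
$$\frac{\varphi_t(\beta)}{\varphi_{t_0/4}(\beta)}\le e^{gu/2-g(e^u-1)}\le e^{-gu/2}.$$
For such $\beta$, Lemma A.1(i) gives $f_\lambda(\beta)\le2\kappa\varphi_{t_0/4}(\beta)+\kappa\int_{t_0/4}^\infty\varphi_t(\beta)\,dt/t$. Combining the two regions,
$$\int\varphi_\Sigma(x-Z_j\beta)f_\lambda(\beta)\,d\beta\le\int\varphi_{\Sigma+tZ_jZ_j'}(x)\,\nu_{t_0}(dt),\tag{A2}$$
where
$$\nu_{t_0}(dt):=e^{1/2}\delta_{t_0}(dt)+2\kappa\,\delta_{t_0/4}(dt)+\kappa\,1\{t>t_0/4\}\,\frac{dt}t .$$
This measure does not depend on $\lambda$, and it satisfies
$$\int(1+\eta t/t_0)^{-1/2}\,\nu_{t_0}(dt)\le e^{1/2}+2\kappa+\kappa\{\log(4/\eta)+2\}\le w(\eta).\tag{A3}$$

*Step 2: iteration.* Label $S=\{1,\dots,k\}$. Groups with $Z_j=0$ can be discarded, since $w(\eta)\ge1$. Let $p_{S,\lambda}$ be the marginal density of $y/\sigma$ given $S$ and $\sigma$. It is the convolution of $\varphi_1$ with the laws of $Z_1\beta_1,\dots,Z_k\beta_k$.

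Put $V_j:=\sum_{i\le j}t_iZ_iZ_i'$ and $t_{0,j}:=1/\operatorname{tr}\{Z_j'(I+V_{j-1})^{-1}Z_j\}$, which depends only on $t_1,\dots,t_{j-1}$. Convolution preserves pointwise inequalities, so $k$ applications of (A2) give
$$\sup_\lambda p_{S,\lambda}(x)\le\int\nu_{t_{0,1}}(dt_1)\cdots\int\nu_{t_{0,k}}(dt_k)\ \varphi_{I+V_k}(x).$$
For every $x_0\in\mathbb R^T$,
$$\int\varphi_{I+V_k}(x)\,e^{-\eta\|x-x_0\|^2/2}\,dx\le\det(I+\eta V_k)^{-1/2}.$$
Because $\eta\le1$,
$$\frac{\det(I+\eta V_j)}{\det(I+\eta V_{j-1})}=\det\{I+\eta t_jZ_j'(I+\eta V_{j-1})^{-1}Z_j\}\ge1+\frac{\eta t_j}{t_{0,j}}.$$
Integrating $t_k,\dots,t_1$ in this order with (A3), we obtain
$$\int\sup_\lambda p_{S,\lambda}(x)\,e^{-\eta\|x-x_0\|^2/2}\,dx\le w(\eta)^k.$$

*Step 3: summation.* Take $x_0=\mu_0/\sigma$. Then
$$\int_{\|y-\mu_0\|^2\le2T}\sigma^{-T}\sup_\lambda p_{S,\lambda}(y/\sigma)\,dy\le e^{\eta T/\sigma^2}w(\eta)^k.$$
Integrate over $\sigma^2\in B$ and sum over $S$, using $\binom Gk\pi(S)\le(G/c)^k$ from (2). ∎

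### A.2. Proofs

#### A.2.1. Proof of Theorem 4.1 and Corollary 4.1

Constants here depend only on $\delta$, $a_1$ and $b$. Each event introduced below has probability at least $1-C/T$. Put $R_0:=\|\xi\|^2$. By (F1) we may assume $|R_0/T-1|\le C\sqrt{\log T/T}$. This implies $\mathcal E$, because $\log T/T\le\epsilon^2$ is small.

*Step 1: the denominator.* A Gaussian tail bound gives $\|y-Z\theta^*\|^2\le R_0+2\|\mu_0-Z\theta^*\|^2+2\log T$. Apply Lemma A.2 with $\theta=\theta^*$, $\sigma=1$ and $t_j=\|\theta_j^*\|^2$, and use $\det\Sigma_t\le\prod_j\det(I+t_jZ_j'Z_j)$. This shows that $N_\lambda\ge e^{-C_1\mathcal K}$ for all $\lambda$ in the statement.

*Step 2: the dimension.* Let $k$ be the smallest integer with $(W/c)^k\le e^{-(C_1+2)\mathcal K}$. Take $\eta=\min\{1,b/(2T)\}$, so that $Gw(\eta)=W$ and $\int e^{\eta T/v}\,\Pi(dv)\le2^{a_1}$. Lemma A.3 gives
$$\mathbf E\Big[1_{\mathcal E}\sup_\lambda N_\lambda(|S|\ge k)\Big]\le2^{a_1}(1+1/\delta)\,e^{-(C_1+2)\mathcal K}.$$
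By Markov's inequality and $\mathcal K\ge\log T$, we may assume $\sup_\lambda N_\lambda(|S|\ge k)\le e^{-(C_1+1)\mathcal K}$. Since $\Pi_\lambda$ is a probability, the same bound holds for $N_\lambda(\Lambda<e^{-(C_1+1)\mathcal K})$. Hence the set
$$\{|S|<k,\ \log\Lambda\ge-(C_1+1)\mathcal K\}$$
has posterior probability at least $1-2e^{-\mathcal K}$.

*Step 3: the error.* Let $\Xi$ be the maximum over $|S|<k$ of the squared norm of the projection of $\xi$ on the span of $(Z_S,\mu_0)$. By (F1) and a union bound, we may assume
$$\Xi\le C\{(k-1)(g+\log G)+\log T\}\le CT\epsilon^2.$$
Put $R:=\|y-Z\theta\|^2$ and $\Psi(x):=x-1-\log x\ge0$. On the set from Step 2,
$$\Psi\Big(\frac R{T\sigma^2}\Big)+\log\frac R{R_0}=\Psi\Big(\frac{R_0}T\Big)-\frac2T\log\Lambda\le\frac{C\mathcal K}T,\qquad R-R_0\ge\frac{\|Z\theta-\mu_0\|^2}2-2\Xi .$$
The first relation gives $R\le R_0+C\mathcal K$. The second then gives
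$$\|Z\theta-\mu_0\|^2\le C(\mathcal K+\Xi).\tag{A4}$$
It also gives $\log(R/R_0)\ge-C\epsilon^2$. Thus $\Psi(R/(T\sigma^2))\le C\epsilon^2$, and so $|\sigma^2-1|\le C\epsilon$. This proves Theorem 4.1.

For Corollary 4.1, the total variation distance between $\mathcal N(z'\theta,\sigma^2)$ and $\mathcal N(z'\theta_0,1)$ is at most $C\{|z'(\theta-\theta_0)|+|\sigma^2-1|\}$. On the set in Theorem 4.1, its $\mathbf E_z$-expectation is at most $C\epsilon/\sqrt\phi$. The complement has posterior mass at most $2/T\le C\epsilon$. Convexity of the distance completes the proof. ∎

#### A.2.2. Proof of Theorem 4.2

Let $S_0$ be a set of $s_0$ groups containing the support of $\theta_0$. By (F2) and union bounds, two properties hold with probability tending to one. First, $\max_j\|Z_j\|_F^2\le C_2T$. Second, all $Z_S$ with $|S|=O(s_0\log T)$ have singular values of order $\sqrt T$.

Apply Theorem 4.1 conditionally on $Z$, with $\mathcal K=Cs_0\log T$. Writing $U:=S\setminus S_0$, we find that the tuned posterior concentrates on
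$$\mathcal A:=\{T\|\beta_U\|^2\le Cs_0\log^2T,\ \ \|\beta_j\|\le T^C\text{ for }j\in S_0\}.$$
We show that $\mathcal A\cap\{|U|\ge2s_0\}$ has vanishing posterior mass. Fix $S'\subseteq S_0$ and $U$ with $|U|=k\ge2s_0$. On $\{S=S'\cup U\}$ we have $1_{\mathcal A}\le\prod_j\psi_j(\beta_j)$, where
$$\psi_j(\beta):=e^{C-T\|\beta\|^2/\log^2T}\quad(j\in U),\qquad\psi_j(\beta):=1\{\|\beta\|\le T^C\}\quad(j\in S').$$

Take $t_0=1/(C_2T)$ and apply (A1) with $\Sigma=I$ to one group at a time. This bounds $N_\lambda(\mathcal A,\ S=S'\cup U)$ by the integral in which each $\psi_jf_{\lambda_j}$ is replaced by
$$F_j:=e^{1/2}(\sup\psi_j)\,\varphi_{t_0}+\psi_j\,\bar f\,1\{\|\beta\|^2>gt_0/2\}.$$
These functions depend on neither $\lambda$ nor $Z$. For $j\in U$, Lemma A.1(i) gives
$$\int(1+\beta'\Omega\beta)^{a_1}F_j(\beta)\,d\beta\le C\log\log T.$$
For $j\in S'$, we use $\bar f(\beta)\le C\int_{\|\beta\|^2}^{2\|\beta\|^2}\varphi_t(\beta)\,dt/t$. It shows that $F_j$ is dominated by a mixture of the densities $\varphi_t$ with total mass at most $C\log T$.

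Now average the bound over $Z_U$, which is independent of $(y,Z_{S_0})$. Fix $\beta_U$ and the mixing variances $t=(t_j)_{j\in S'}$, and put $r:=1+\sum_{j\in U}\beta_j'\Omega\beta_j$. After integrating out $Z_U$ and $\beta_{S'}$, the likelihood becomes $\varphi_{r\sigma^2\Sigma_{t/r}}(y)$.

The prior density of $r\sigma^2$ is at most $r^{a_1}$ times that of $\sigma^2$. By Lemma A.1(ii),
$$\frac{\pi(S')}{\varphi_1(\xi)}\int\varphi_{rv\Sigma_{t/r}}(y)\,\Pi(dv)\le r^{a_1}\chi^{-s_0}N_0,\qquad N_0:=\max_{S''\subseteq S_0}\sup_\lambda N_\lambda(S=S'').$$
Here $N_0\le\bar N$, and $N_0$ depends only on $(y,Z_{S_0})$. Also $r\le\prod_{j\in U}(1+\beta_j'\Omega\beta_j)$, and (2) gives $\binom Gk\pi(S'\cup U)/\pi(S')\le2^{k+s_0}(G/c)^k$.

Sum over $S'$ and $U$, and use $G/c\le C/\log T$. We obtain
$$\mathbf E_0\left[1\{\max_j\|Z_j\|_F^2\le C_2T\}\,\frac{\sup_\lambda N_\lambda(\mathcal A,\ |U|\ge2s_0)}{N_0}\right]\le(C\log T)^{s_0}\sum_{k\ge2s_0}\left(\frac{C\log\log T}{\log T}\right)^k\to0 .$$
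Since $N_{\widehat\lambda}\ge N_0/2$, the tuned posterior concentrates on $|S|\le3s_0$. For these supports, (A4) holds with $\Xi\le Cs_0\log T$. This bounds the prediction error, and the lower bound on singular values gives the bound on $\|\theta-\theta_0\|^2$. ∎

#### A.2.3. Proof of Theorem 4.3

The main step is a lower bound on the maximized marginal likelihood. Since $a_T$ is bounded, we may pass to a subsequence along which $a_T\to a\in[1,\infty)$.

**Proposition A.1.** *Suppose Assumptions 4.1–4.2 hold, $a_T\to a$, and $1\le c\le\kappa G\log T$. For every $\delta'\in(0,1)$ there is $\alpha>0$ such that, with $k=\lceil\alpha T\rceil$ and with probability tending to one,*
$$\log\bar N\ge k\log\frac{(1-\delta')\rho\,\kappa GL}{c+G}-o(T).\tag{A5}$$

*Proof.* We look for $k$ irrelevant groups that nearly reproduce $\xi$, with coefficients spread over about $L$ units of log-scale. Let $S_0$ be as in Appendix A.2.2, and put $G':=G-s_0$.

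*Step 1: a distribution for the coefficients.* For $\gamma\in(0,1)$ and $\zeta>g/(2a)$, define
$$\alpha:=\frac{1-e^{-\zeta\gamma}}g,\qquad p(u):=\frac{\zeta e^{-\zeta u}}{g\alpha}\,1_{[0,\gamma]}(u),\qquad\gamma_1:=\gamma+\frac{\alpha(2a-g/\zeta)}{1-g\alpha}.$$
The density proportional to $e^{-xu}$ on $[0,1]$ has variance $v(x)=x^{-2}-\{2\sinh(x/2)\}^{-2}\le1/12$. Its entropy is $-\int_0^xtv(t)\,dt\ge-x^2/24$. Therefore $-\int p\log p\ge\log\gamma-\zeta^2/24$.

Choose $\gamma$ close to 1, then $\zeta$ close to $g/(2a)$, then $\omega>0$ small, so that
$$\gamma<\gamma_1<1,\qquad-\int p\log p-\omega>\log(1-\delta')-\frac{g^2}{96a^2}.\tag{A6}$$
Put $k:=\lceil\alpha T\rceil$ and $q:=kg$, so that $q/T\to g\alpha<1$.

Let $p_T:=(1-L^{-1/2})p+L^{1/2}1_{[0,1/L]}$. Draw $u_1,\dots,u_k$ independently from $p_T$. Let $\vartheta_j\in\mathbb R^g$ have an independent uniform direction and
$$\|\vartheta_j\|^2=R\,e^{-Lu_j}/T.$$
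The constant $R$ is chosen so that $\|\vartheta\|_\Omega^2:=\sum_j\vartheta_j'\Omega\vartheta_j$ has mean one. Because of the second component of $p_T$, we have $R\asymp\sqrt L$. By Lemma A.1(i), the density $h$ of $\vartheta_j$ satisfies, for large $T$,
$$h(\vartheta_j)=\frac{p_T(u_j)}{\kappa L}\,\bar f(\vartheta_j)\le(Te^{Lu_j})^{g/2}.\tag{A7}$$

Let $\Theta$ be the set of $\vartheta$ in the support of $h^{\otimes k}$ such that:

- **(T1)** $\big|\|\vartheta\|_\Omega^2-1\big|\le T^{-1/3}$;
- **(T2)** $\#\{j:u_j\le u\}\ge T(1-e^{-\zeta u})/g-T^{2/3}$ for all $u\in[0,\gamma]$;
- **(T3)** the sums $\sum_j\log h(\vartheta_j)$ and $\sum_j\log p_T(u_j)$ are within $T^{2/3}$ of their means.

The probability of $\Theta$ tends to one. For (T1) and (T3) this follows from Chebyshev's inequality. For (T2) it follows from the Dvoretzky–Kiefer–Wolfowitz inequality, since the distribution function of $p_T$ is eventually at least that of $p$. Let $\mathsf Q$ be the law of $\vartheta$ conditioned on $\Theta$. Note also that $\int p_T\log p_T\to\int p\log p$.

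*Step 2: the noise level.* For $|S|=k$, the variable $\log\det(Z_S'Z_S)$ equals $k\log\det\Omega$ plus a sum of independent $\log\chi^2_{T-i}$ variables, $0\le i<q$. Its mean is $D=q\log T+O(T)$. Define the number $\sigma$ by the equation
$$J:=-\frac T2\log\sigma^2+\frac q2\log(2\pi e\sigma^2)-\frac D2+k\int h\log h=\log\binom{G'}k-\omega k.\tag{A8}$$
We have
$$\int h\log h=\frac g2\log T+\frac{gL}2\int u\,p(u)\,du+o(L),\qquad\log\binom{G'}k=ka_TL+O(T).$$
Moreover, $g\alpha\int u\,p(u)\,du=g\alpha/\zeta-\gamma(1-g\alpha)$. Substituting these in (A8) gives
$$\sigma^2=e^{-\gamma_1L+o(L)}.\tag{A9}$$

*Step 3: the first moment.* Let $\mathcal E_1:=\{|\|\xi\|^2-T|\le T/L\}$. For $S\subseteq S_0^c$ with $|S|=k$, index the coordinates of $\vartheta\in\Theta$ by $S$. Let $\mathcal G(S,\vartheta)$ be the event that:

- **(G1)** the singular values of $Z_S/\sqrt T$ lie in $[1/C_0,C_0]$;
- **(G2)** $|\log\det(Z_S'Z_S)-D|\le T/L$;
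- **(G3)** the residual sum of squares of $\xi$ on $Z_S$ is within $\sigma^2T/L$ of $\sigma^2(T-q)$;
- **(G4)** $\|\xi-Z_S\vartheta\|^2\le2T\sigma^2$.

With $s_\vartheta^2:=\sigma^2+\|\vartheta\|_\Omega^2$, define
$$\ell_{S,\vartheta}:=\frac{\varphi_{\sigma^2}(\xi-Z_S\vartheta)}{\varphi_{s_\vartheta^2}(\xi)},\qquad X_S:=1_{\mathcal E_1}\int\ell_{S,\vartheta}\,1_{\mathcal G(S,\vartheta)}\,\mathsf Q(d\vartheta),\qquad X:=\binom{G'}k^{-1}\sum_SX_S .$$
Then $\mathbf E(\ell_{S,\vartheta}\mid\xi)=1$, so $\mathbf EX_S\le1$. By (T1) and (A9), $|s_\vartheta^2-1|=o(L^{-2})$. Thus, on $\mathcal E_1$,
$$\log\varphi_{s_\vartheta^2}(\xi)=\log\varphi_1(\xi)+o(T/L^2).\tag{A10}$$

Consider the auxiliary law under which $\xi=Z_S\vartheta+\sigma\tilde\xi$, with $\tilde\xi$ standard Gaussian and independent of $Z$. For $C_0$ large, $\mathcal G(S,\vartheta)$ fails under this law with probability at most $Ce^{-T/(CL^2)}$. This uses (F2) for (G1), Bernstein's inequality for (G2), and (F1) for (G3) and (G4). By (A10), $\mathbf E[\ell_{S,\vartheta}1_{\mathcal E_1}1_{\mathcal G^c}]\to0$ uniformly on $\Theta$. Hence $\mathbf EX\to1$.

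We also have the deterministic bound
$$X_S\le e^{J+o(T)}=\binom{G'}k\,e^{-\omega k+o(T)}.\tag{A11}$$
To see this, bound the density of $\mathsf Q$ by $\exp\{k\int h\log h+o(T)\}$ using (T3). Then integrate $\varphi_{\sigma^2}(\xi-Z_S\vartheta)$ over $\mathbb R^q$, and apply (G2), (G3) and (A10).

*Step 4: the second moment.* Two independent uniform $k$-subsets $S,S'$ of $S_0^c$ have $i$ common elements with probability at most $\binom ki(k/G')^i\le\binom kie^{-a_TLi}$. We bound the contributions to $\mathbf EX^2$ from three ranges of $i$.

*(a) Small overlaps, $i\le T/L^{3/4}$.* Let $\vartheta$ and $\tilde\vartheta$ be indexed by $S$ and $S'$, and put
$$r:=\frac{\sum_{j\in S\cap S'}\vartheta_j'\Omega\tilde\vartheta_j}{s_\vartheta s_{\tilde\vartheta}},\qquad\text{so that}\qquad|r|\le\frac{Ci\sqrt L}T\le\frac12 .$$
The bivariate Normal density gives, on $\mathcal E_1$,
$$\mathbf E(\ell_{S,\vartheta}\ell_{S',\tilde\vartheta}\mid\xi)=(1-r^2)^{-T/2}\exp\left\{\frac{\|\xi\|^2}{2(1-r^2)}\left(\frac{2r}{s_\vartheta s_{\tilde\vartheta}}-\frac{r^2}{s_\vartheta^2}-\frac{r^2}{s_{\tilde\vartheta}^2}\right)\right\}\le e^{Ci\sqrt L}.$$
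This range contributes at most $(1+e^{-L+C\sqrt L})^k\le\exp(Te^{-L+C\sqrt L})$.

*(b) Intermediate overlaps, $T/L^{3/4}<i\le k-T/L^2$.* Put $V:=S\cap S'$ and $U:=S'\setminus S$. On $\{X_S>0\}$, integration over $Z_U$ gives
$$\mathbf E(X_{S'}\mid\xi,Z_S)\le e^{CT}\int_\Theta\varphi_v(\xi-Z_V\vartheta_V)\prod_{j\in S'}h(\vartheta_j)\,d\vartheta,\qquad v:=\sigma^2+\|\vartheta_U\|_\Omega^2.\tag{A12}$$
Define $x=x(\vartheta_U)$ by $e^{-Lx}=T^{-1}\sum_{j\in U}e^{-Lu_j}$. Since $R\to\infty$, we have $v\ge e^{-Lx}$. Since $T/L^2\le|U|\le T$, we have $0\le x\le\gamma+2\log L/L$. We claim that, on $\Theta$,
$$Tx-g\sum_{j\in V}(x-u_j)_+\le\frac{gi}\zeta+\frac{CT\log L}L.\tag{A13}$$

Let $x':=x-2\log L/L\le\gamma$. The claim is immediate if $x'\le0$. Otherwise, the definition of $x$ shows that at most $T/L^2$ indices $j\in U$ have $u_j\le x'$. By (T2), the count $n(u):=\#\{j\in V:u_j\le u\}$ then satisfies
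$$g\,n(u)\ge T(1-e^{-\zeta u})-CT/L^2\qquad(0\le u\le x').$$
The left side of (A13) equals $\int_0^x\{T-g\,n(u)\}\,du$. It is therefore at most $T(1-e^{-\zeta x'})/\zeta+CT\log L/L$. Since $i\ge n(x')$, the claim follows.

Split the integral in (A12) according to the set $B:=\{j\in V:u_j\le x\}$, which takes at most $2^k$ values. On each piece, (A7) and (A13) give
$$\prod_{j\in B}h(\vartheta_j)\le(Te^{Lx})^{g|B|/2}\,e^{-LTx/2}\exp\left\{\frac{giL}{2\zeta}+CT\log L\right\}.$$
The right side does not involve $\vartheta_B$. By (G1) for $Z_S$,
$$\int_{\mathbb R^{g|B|}}\varphi_v(\xi-Z_V\vartheta_V)\,d\vartheta_B\le\frac{v^{-(T-g|B|)/2}}{\det(Z_B'Z_B)^{1/2}}\le e^{CT}e^{LTx/2}(Te^{Lx})^{-g|B|/2}.$$
The remaining factors $h$ integrate to at most one. Hence (A12) is at most $\exp\{giL/(2\zeta)+CT\log L\}$, and this range contributes at most
$$\sum_{i>T/L^{3/4}}2^k\exp\left\{-\Big(a_T-\frac g{2\zeta}\Big)iL+CT\log L\right\}\to0 .$$

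*(c) Large overlaps, $i>k-T/L^2$.* For a given $S$, the number of such sets $S'$ is at most $\sum_{n<T/L^2}\binom kn\binom Gn=e^{O(T/L)}$. By (A11), this range contributes at most $e^{-\omega k+o(T)}\to0$.

Combining the three ranges, and using $Te^{-L}\ge1$, we obtain
$$\mathbf P(X>0)\ge\frac{(\mathbf EX)^2}{\mathbf EX^2}\ge\exp\big(-Te^{-L+C\sqrt L}\big).$$

*Step 5: concentration.* Apply (F3) to the standardized entries of $(\xi,Z)$ and the set $\{X>0\}$. With probability tending to one, there is a point $(\xi^*,Z^*)$ in this set with
$$\|\xi-\xi^*\|^2+\|Z-Z^*\|_F^2\le CTe^{-L+C\sqrt L}=o(T\sigma^2).$$
The last equality uses (A9) and $\gamma_1<1$.

Choose $S$ and $\vartheta\in\Theta$ such that $\mathcal G(S,\vartheta)$ holds at $(\xi^*,Z^*)$. Let $\widehat\vartheta$ be the least squares coefficient of $\xi^*$ on $Z_S^*$. By (G1) and (G4), $\|\widehat\vartheta-\vartheta\|\le C\sigma$. Passing from $Z_S^*$ to $Z_S$ changes every singular value by a factor $1+o(1)$. Therefore
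$$\|\xi-Z_S\widehat\vartheta\|^2\le\sigma^2\{T-q+o(T)\},\qquad\log\det(Z_S'Z_S)=D+o(T),\qquad Z_S'Z_S\succeq\frac TC\,I.\tag{A14}$$

*Step 6: the marginal likelihood.* Apply Lemma A.2 on $S\cup S_0$, with $\theta=\theta_0+\widehat\vartheta$ and
$$t_j=\frac{\|\vartheta_j\|^2}{g\sigma^2}\quad(j\in S),\qquad t_j=\frac{1+\|\theta_0\|^2}{\sigma^2}\quad(j\in S_0).$$
We may assume that $\mathcal E_1$ holds and that $\max_j\|Z_j\|_F^2\le CT$. The groups in $S_0$ then cost $O(s_0\log T)=o(T)$. Also $b/\sigma^2=o(T)$, because $\gamma_1<1$ and $L\le\log T$.

Because $\gamma_1>\gamma$, we have $\max_{j\in S}1/t_j\le g\sigma^2Te^{\gamma L}=o(T)$. Together with (A14), this gives
$$\sum_{j\in S}\frac{\|\widehat\vartheta_j\|^2}{\sigma^2t_j}=q+o(T),\qquad\log\det\Sigma_t\le g\sum_{j\in S}\log t_j+D+o(T).$$
The quadratic terms in Lemma A.2 thus cancel up to $o(T)$. By Lemma A.1(i),
$$\log\chi-\frac g2\log t_j=\log\bar f(\vartheta_j)+\frac g2\log(2\pi e\sigma^2).$$
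Using the identity in (A7), (T3), and the definition of $J$, we conclude that
$$\log\bar N\ge\log\pi(S\cup S_0)+J+k\log(\kappa L)-k\int p\log p-o(T).\tag{A15}$$
Finally, (2) and (A8) give
$$\log\pi(S\cup S_0)+J\ge k\log\frac G{c+G}-\omega k-o(T).$$
Inequality (A5) now follows from (A6). ∎

*Completion of the proof of Theorem 4.3.* Take $\delta'=\delta/3$. For large $T$ we have $c+G\le(1-2\delta/3)\rho\kappa GL$. By (A5) and (3), there is $\delta_1\in(0,1)$ such that $N_{\widehat\lambda}\ge e^{\delta_1T}$ with probability tending to one.

Fix $x\in(0,1)$. Along a further subsequence, either $c/G\to\infty$ or $c/G$ is bounded.

If $c/G\to\infty$, apply Lemma A.3 conditionally on $Z$ with the constant $\eta=\delta_1x/2$. Then $Gw(\eta)/c\to0$, so for large $T$
$$\mathbf E\Big[1_{\mathcal E}\sup_\lambda N_\lambda(\sigma^2>x)\Big]\le2e^{\delta_1T/2}.$$

If $c/G$ is bounded, (A5) gives $T^{-1}\log N_{\widehat\lambda}\to\infty$ in probability. On the other hand, $\Lambda\le x^{-T/2}e^T$ on $\mathcal E$ whenever $\sigma^2>x$.

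In both cases $\Pi_{\widehat\lambda}(\sigma^2>x\mid y)\to0$ in probability.

Moreover, $\Pi_{\widehat\lambda}(\Lambda<1\mid y)\le1/N_{\widehat\lambda}\to0$. When $\Lambda\ge1$ and $\mathcal E$ holds,
$$\frac{\|y-Z\theta\|^2}T\le\sigma^2\Big(2+\log\frac1{\sigma^2}\Big),$$
and the right side vanishes with $\sigma^2$. Since $Z(\theta-\theta_0)=\xi-(y-Z\theta)$ and $\|\xi\|^2/T\to1$, we obtain (4). ∎

#### A.2.4. Proof of Corollary 4.2

Part (i) follows from Theorem 4.1, because $W\sim\kappa G\log T$ and $\epsilon^2\le C(s_0+1)\log^2G/T\to0$.

For part (ii), fix an integer $a$ with $\rho_a:=e^{-g^2/(96a^2)}>1-\delta$, and put $G_0:=T^{1+a}$. Draw $G_0$ groups as in Assumption 4.1 and repeat each of them $n:=\lfloor G/G_0\rfloor$ times. Fill the remaining places with further copies.

Carry out Steps 1–5 of the proof of Proposition A.1 on the $G_0$ original groups. In Step 6, give all copies of a group the same penalty. The $n^k$ sets that contain one copy of each selected group make equal contributions to $m_\lambda(y)$. Hence $k\log n$ can be added to the right side of (A15), where $\pi$ is now computed with $G$ groups.

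Since $nG_0\sim G$ and $\log(c+G)=o(T)$, inequality (A5) holds with $L=\log T$ and $\rho=\rho_a$. The completion of the proof of Theorem 4.3 uses no other property of the design, so (4) follows. ∎
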